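\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}

\title{A Short Proof of the Limiting Oracle Risks\\ under Feature Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Whether a rare feature should be standardized depends on how well stochastic
  gradient descent can do under each scaling after tuning. For two binary
  features, Larsson identified both tuned risks in the limit of vanishing
  prevalence by approximating the error moments with differential equations. We
  give a short proof that needs no such approximation. The moments are bounded
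  above and below through one scalar recursion, whose solution lies exactly on
  the limiting risk curve. A single change of learning rate handles every rate,
  stable or not, at the price of a slightly larger budget. The argument recovers
  the whole theorem, including both error rates, with explicit constants. Since
  it needs no upper bound on the budget, it also shows that the large-budget
  risk ratio $4/5$ holds when prevalence and budget vary together.
\end{abstract}

\noindent\textbf{Keywords:} Feature normalization, stochastic gradient descent,
oracle risk, comparison inequalities

\section{Introduction}

When one feature is rare and another is common, a single learning rate has to
serve two very different supplies of evidence. Unscaled training fits the common
coefficient quickly and the rare coefficient slowly. Standardized training fits
them at the same pace. A fair comparison lets each method use its best constant
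rate and stopping time within a shared number of observations.

The main theorem of \citet[Theorem 3.2]{larsson2026} gives the limits of these
two \emph{oracle risks} as prevalence tends to zero and the expected number of
rare observations converges. Each limit is the minimum of an explicit function
on $[0,1]$. At a fixed rate the formulas are easy to guess. The difficulty is
that the oracle may choose an unstable rate, a vanishing rate, or a stop so
early that the common coefficient has not settled.

We prove the theorem by elementary inequalities at fixed prevalence.
Theorem~\ref{thm:bounds} bounds each oracle risk on both sides in terms of its
limiting formula, and the limit theorem follows in a few lines. The proof rests
on three observations. First, the exact multiplier of the rare error becomes
the multiplier of a solvable scalar recursion after we rescale the rate and the
budget. Clipping the rescaled rate at one then gives a lower bound for all rates
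at once. Second, under unscaled training the total error at any stop is at least
a convex combination of two quantities, each with a direct lower bound. Third,
one linear combination of the two unscaled errors satisfies a contraction
inequality, which removes their feedback from the upper bound.

\paragraph{Relation to prior work.}

The only earlier proof we know is that of \citet[Appendix B]{larsson2026}. It
first discards rates above a cutoff near two. For standardized training, it
compares powers of a transition matrix with a matrix exponential. For unscaled
training, it bounds the largest rare moment by an absorption argument and passes
through an auxiliary recursion to a differential equation. It then reduces the
remaining rates to $[0,1]$ by reflection and derivative bounds, and treats short
and long runs separately. The three observations above replace these steps.

We keep several of Larsson's ideas and prove each where it is used. They are the
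exact nonnegative moment recurrence, the plain and weighted sums of moments for
standardized training, the affine dependence of risk on the decay factor
together with exponential bounds on that factor, and a logarithmic floor on the
unscaled rate \citep[Appendices A.1, A.3, B.1, B.4, and B.5]{larsson2026}.

Second-moment recursions have a long history in the analysis of least mean
squares \citep{feuer1985,defossez2015}. Our scalar recursion is the one followed
by a single coordinate in the discrete input model of \citet{slock1993}, which
\citet{colomban2026} use to study tuned final iterates. The coordinates decouple
exactly in that model. Here they interact, and the scalar recursion serves as a
bound.

\section{Training, scaling, and rare-subgroup risk}
\label{sec:setting}

We use the model of \citet{larsson2026}. Let $I$ and $J$ be independent
Bernoulli variables with means $1/2$ and $q \in (0,1/2)$. The features are
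$x = (x_C,x_R)^\top = (I - 1/2, J - q)^\top$, and the response satisfies
\[
  y = x^\top\beta^* + \varepsilon,\qquad \E(\varepsilon \mid x) = 0,\qquad
  \E(\varepsilon^2 \mid x) = \nu.
\]
Throughout,
\[
  b = q(1 - q),\quad w = (1 - q)^2,\quad s = (\beta_C^*)^2,\quad
  r = (\beta_R^*)^2,\quad v = s/4 + r.
\]

\paragraph{The two scalings.}

Training starts from $\beta_0 = 0$ and draws an independent observation for each
update,
\begin{equation}
  \beta_{k+1} = \beta_k - \diag(4u,\alpha)\,x_k(x_k^\top\beta_k - y_k).
  \label{eq:sgd}
\end{equation}
Unscaled training (U) has $u = \alpha/4$, and standardized training (S) has
$u = b\alpha$. As $\alpha$ ranges over $[0,\infty)$, we obtain all nonnegative
constant learning rates for either method.

\paragraph{The oracle risk.}

Define the error moments
\[
  G_k = \tfrac14\E\bigl[(\beta_{C,k} - \beta_C^*)^2\bigr],\qquad
  H_k = \E\bigl[(\beta_{R,k} - \beta_R^*)^2\bigr].
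\]
An independent test point with $J = 1$ has $x_R = 1 - q$ and $x_C = \pm1/2$ with
equal probabilities. For $A \in \{U,S\}$, the excess risk on this subgroup is
therefore
\[
  R_k^A(\alpha)
  = \tfrac12\E\bigl[\bigl(x^\top(\beta_k - \beta^*)\bigr)^2 \mid J = 1\bigr]
  = \tfrac12(G_k + wH_k).
\]
With at most $M$ observations, the oracle risk is
\[
  R_A^*(M) = \inf\bigl\{R_k^A(\alpha) : \alpha \geq 0,\ k \in \{0,\ldots,M\}\bigr\}.
\]

\section{Oracle risks and their limits}
\label{sec:results}

Larsson's two limiting objectives have a common form. Put
$d(\alpha) = \alpha(2 - \alpha)$. For $\alpha \in [0,1]$ and $t \geq 0$, let
$z_t = z_t(\alpha) = e^{-td(\alpha)}$ and
\[
  (m_S,g_S) = (v,0),\qquad
  (m_U,g_U) = \Bigl(r,\frac{\nu\alpha}{8 - \alpha}\Bigr),\qquad
  p_A = \frac{\alpha(\nu + g_A)}{2 - \alpha}.
\]
The objectives and their minima are
\begin{equation}
  F_A(\alpha;t) = \tfrac12\bigl[g_A + m_Az_t + p_A(1 - z_t)\bigr],\qquad
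  L_A(t) = \min_{0 \leq \alpha \leq 1}F_A(\alpha;t).
  \label{eq:objectives}
\end{equation}
Each $L_A$ is continuous, since it minimizes a jointly continuous function over
a compact interval. Taking $\alpha = 0$ shows that
\begin{equation}
  0 \leq 2L_A(t) \leq m_A \leq v. \label{eq:baseline}
\end{equation}

\subsection{Two-sided bounds at finite prevalence}

The same functions $L_A$ control the oracle risks before any limit is taken.

\begin{theorem}[Two-sided oracle bounds]
  \label{thm:bounds}
  Let $s,r,\nu \geq 0$, $0 < q \leq 1/8$, and $M \geq 2$. With $T = Mb$ and
  $T' = T/(1 - 4b)$,
  \begin{align*}
    (1 - 3b)L_S(T') & \leq R_S^*(M) \leq L_S(T),                              \\
    (1 - 8b)L_U(T') & \leq R_U^*(M) \leq L_U(T) + \frac{s + 2\nu\log M}{M}.
  \end{align*}
\end{theorem}

\paragraph{Proof outline.}

A scalar recursion with multiplier $1 - hd(\alpha)$ traces the curve
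$F_A(\alpha;\cdot)$, advancing by between $h$ and $h/(1 - h)$ at each step. For
the upper bounds we compare the moments with this recursion at $h = b$. For the
lower bounds we take $h = b/(1 - 3b)$ and replace the rate by
$\min\{(1 - 3b)\alpha,1\}$. The budget then becomes $Mh/(1 - h) = T'$.
Appendix~\ref{sec:proof} contains the complete proof.

\subsection{The vanishing-prevalence limit}

\begin{theorem}[Limiting oracle risks; \citealp{larsson2026}]
  \label{thm:limits}
  Fix finite $s,r,\nu \geq 0$. If $q \to 0$ and the integer caps $M_q$ satisfy
  $M_qb \to \tau \in (0,\infty)$, then $R_A^*(M_q) \to L_A(\tau)$ for
  $A \in \{U,S\}$. Moreover, given $0 < T_0 < T_1 < \infty$, for all
  sufficiently small $q$ and every integer $M$ with $T = Mb \in [T_0,T_1]$,
  \[
    |R_S^*(M) - L_S(T)| \leq C_Sb,\qquad
    |R_U^*(M) - L_U(T)| \leq C_Ub\log(1/b),
  \]
  where $C_S$ and $C_U$ depend only on $s,r,\nu,T_0,T_1$.
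\end{theorem}

\begin{proof}
  Convexity of $t \mapsto z_t$ gives $z_T \leq (1 - 4b)z_{T'} + 4b$, so
  $0 \leq z_T - z_{T'} \leq 4b$. Hence, at every $\alpha \in [0,1]$,
  \[
    F_A(\alpha;T) - F_A(\alpha;T') = \tfrac12(m_A - p_A)(z_T - z_{T'}) \leq 2bv,
  \]
  and $L_A(T') \geq L_A(T) - 2bv$. Theorem~\ref{thm:bounds} and
  \eqref{eq:baseline} now give
  \[
    -4bv \leq R_S^*(M) - L_S(T) \leq 0,\qquad
    -6bv \leq R_U^*(M) - L_U(T) \leq \frac{s + 2\nu\log M}{M}.
  \]
  If $q \leq \min\{1/8,T_0/2,1/T_1\}$, then $2 \leq T_0/b \leq M \leq b^{-2}$
  and $\log(1/b) \geq 1$. The error bounds thus hold with $C_S = 4v$ and
  $C_U = 6v + (s + 4\nu)/T_0$. Continuity of $L_A$ gives the limits.
\end{proof}

\subsection{Joint limits in prevalence and budget}

\citet{larsson2026} obtains the risk ratio $4/5$ by sending $q$ to zero and then
$\tau$ to infinity, and leaves joint limits open. Theorem~\ref{thm:bounds}
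covers them, however fast the budget grows.

\begin{corollary}[Joint limits]
  \label{cor:joint}
  Fix $r,\nu > 0$ and $s \geq 0$. If $q \to 0$ and $T = M_qb \to \infty$, then
  \[
    R_S^*(M_q) \sim \frac{\nu\log T}{8T},\qquad
    R_U^*(M_q) \sim \frac{5\nu\log T}{32T},\qquad
    \frac{R_S^*(M_q)}{R_U^*(M_q)} \longrightarrow \frac45.
  \]
\end{corollary}

\begin{proof}
  We first find the leading term of $L_A(t)$ as $t \to \infty$, following
  \citet[Appendix C.3]{larsson2026}. With $c_S = 1/2$ and $c_U = 5/8$, we have
  $g_A + p_A \geq c_A\nu\alpha$, with asymptotic equality as $\alpha \to 0$. The
  rate $(\log t)/(2t)$ has $z_t = O(1/t)$, so
  $L_A(t) \leq (1 + o(1))c_A\nu(\log t)/(4t)$. A minimizer must then have
  $z_t = O((\log t)/t)$, which forces
  $2t\alpha \geq td(\alpha) \geq (1 - o(1))\log t$. Since
  $2F_A \geq c_A\nu\alpha(1 - z_t)$, we obtain
  $L_A(t) \sim c_A\nu(\log t)/(4t)$. Now apply Theorem~\ref{thm:bounds}, using
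  $T' \sim T$ and $(\log M_q)/M_q = b\{\log T + \log(1/b)\}/T = o((\log T)/T)$.
\end{proof}

\section{Discussion}

The limiting objectives already bound the discrete problem. Positive prevalence
costs a factor $1 - O(b)$ in risk and a factor $1/(1 - 4b)$ in budget. Unscaled
training pays a further term of order $(\log M)/M$ to learn the common signal.
This term is the only source of the logarithm in Theorem~\ref{thm:limits}, and
it appears only in the upper bound.

The comparison depends on a closed moment recurrence with nonnegative
coefficients. Correlated features or reused observations would need additional
arguments. We also do not reprove the separate, computer-certified gaps for two
signal families in \citet[Theorem 3.1]{larsson2026}.

\section*{AI Disclosure}

An AI system developed the argument and wrote this paper. No step of the proof
relies on numerical computation.

\appendix

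\section{Proof of the two-sided oracle bounds}
\label{sec:proof}

We work under the assumptions of Theorem~\ref{thm:bounds} and write
$\kappa = 1 - 3b$. Since $w - \kappa = q(1 - 2q)$ and $b + w = 1 - q$,
\begin{equation}
  b \leq \tfrac18 < \tfrac58 \leq \kappa \leq w \leq 1 - b. \label{eq:weights}
\end{equation}

\subsection{Exact moments and a scalar recursion}

In terms of the error $e = \beta - \beta^*$, the update \eqref{eq:sgd} reads
\[
  e_C' = (1 - u)e_C - 4ux_C(x_Re_R - \varepsilon),\qquad
  e_R' = (1 - \alpha x_R^2)e_R - \alpha x_R(x_Ce_C - \varepsilon),
\]
where $(x,\varepsilon)$ is independent of $e$. Square both equations. Each mixed
product is either linear in $\varepsilon$ or equal to $x_C$ times a function of
$(x_R,e)$, so it has mean zero. Using $x_C^2 = 1/4$, $\E(x_R^2) = b$, and
$\E(x_R^4) = \kappa b$, we obtain
\begin{equation}
  \begin{aligned}
    G_{j+1} & = (1 - u)^2G_j + u^2(bH_j + \nu), & G_0 & = s/4, \\
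    H_{j+1} & = DH_j + b\alpha^2(G_j + \nu),    & H_0 & = r,
  \end{aligned} \label{eq:moments}
\end{equation}
with $D = \E[(1 - \alpha x_R^2)^2] = 1 - 2b\alpha + \kappa b\alpha^2 \geq 0$.
All four bounds come from comparing \eqref{eq:moments} with the following
sequence.

\begin{lemma}[Scalar recursion]
  \label{lem:scalar}
  Let $A \in \{U,S\}$, $\alpha \in [0,1]$, $h \in (0,1)$, and
  $\rho = 1 - hd(\alpha)$. Define
  \[
    Y_0 = m_A,\qquad Y_{j+1} = \rho Y_j + h\alpha^2(\nu + g_A).
  \]
  \begin{enumerate}
    \item[(i)] If $t \geq kh/(1 - h)$, then $g_A + Y_k \geq 2L_A(t)$.
    \item[(ii)] If $t = kh$ and $\alpha$ minimizes $F_A(\cdot;t)$, then
          $g_A + Y_k \leq 2L_A(t)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Consider the affine function $f(z) = g_A + m_Az + p_A(1 - z)$. The recursion
  has fixed point $p_A$, so $g_A + Y_k = f(\rho^k)$. By \eqref{eq:objectives}
  and \eqref{eq:baseline}, both $f(z_t)$ and $f(1)$ are at least $2L_A(t)$.

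  In (i), $\log\rho \geq 1 - 1/\rho \geq -hd(\alpha)/(1 - h)$. Thus $\rho^k$
  lies in $[z_t,1]$, where $f \geq 2L_A(t)$. In (ii), we have $\rho^k \leq z_t$
  and $f(z_t) = 2L_A(t) \leq f(1)$. Either $z_t < 1$, so that $f$ is
  nondecreasing, or $\rho^k = z_t = 1$. In both cases $f(\rho^k) \leq f(z_t)$.
\end{proof}

\subsection{Lower bounds at every rate and stop}

Fix any $\alpha \geq 0$ and $k \leq M$, and set
\[
  h = b/\kappa \leq 1/5,\qquad \gamma = \min\{\kappa\alpha,1\},\qquad
  \rho = 1 - hd(\gamma).
\]
The parabola $d$ has its maximum at one, so
\begin{equation}
  D = 1 - hd(\kappa\alpha) \geq \rho > 0,\qquad
  b\alpha^2 \geq h(\kappa\alpha)^2 \geq h\gamma^2. \label{eq:clip}
\end{equation}
Let $Y_j$ be the sequence of Lemma~\ref{lem:scalar} with this $h$ and with rate
$\gamma$. Part~(i) applies at $t = T'$, because $Mh/(1 - h) = T'$. By
\eqref{eq:weights}, $2R_k^A(\alpha) \geq \kappa(G_k + H_k)$, so it suffices to
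bound $G_k + H_k$.

\paragraph{Standardized training.}

Add the two equations in \eqref{eq:moments}. The coefficient of $G_j$ is
$(1 - b\alpha)^2 + b\alpha^2 \geq D$, and that of $H_j$ is also at least $D$. By
\eqref{eq:clip},
\[
  G_{j+1} + H_{j+1} \geq \rho(G_j + H_j) + h\gamma^2\nu,\qquad G_0 + H_0 = v.
\]
Hence $G_k + H_k \geq Y_k \geq 2L_S(T')$, and
$R_k^S(\alpha) \geq (1 - 3b)L_S(T')$.

\paragraph{Unscaled training.}

Write $g = \nu\gamma/(8 - \gamma)$, $\lambda = (1 - \gamma/4)^2$, and
$\ell = 2L_U(T')$. Keeping only the noise in the common equation gives
$G_j \geq \nu u^2\sum_{i<j}(1 - u)^{2i}$. This expression is nondecreasing in
$u \geq 0$: on $[0,1]$ it equals $\frac{\nu u}{2 - u}\{1 - (1 - u)^{2j}\}$, and
on $[1,\infty)$ each term is nondecreasing. Since $u \geq \gamma/4$,
\begin{equation}
  G_j \geq (1 - \lambda^j)g. \label{eq:common-lower}
\end{equation}
By \eqref{eq:clip}, the rare equation now gives
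$H_{j+1} \geq \rho H_j + h\gamma^2(\nu + g) - hg\gamma^2\lambda^j$. The
subtracted terms sum to at most $3hg$, because $\gamma^2 \leq 3(1 - \lambda)$.
As $0 < \rho \leq 1$, it follows that $H_k \geq Y_k - 3hg$. We also have
$H_k \geq \rho^kr \geq \rho^k\ell$. Lemma~\ref{lem:scalar}(i) and Bernoulli's
inequality turn these two bounds into
\[
  g + H_k \geq (1 - 3h)(g + Y_k) \geq (1 - 3h)\ell,\qquad
  H_k \geq (1 - 2hk\gamma)\ell.
\]
Equation~\eqref{eq:common-lower} lets us average them with weights
$1 - \lambda^k$ and $\lambda^k$:
\[
  G_k + H_k \geq (1 - \lambda^k)(g + H_k) + \lambda^kH_k
            \geq (1 - 3h - 2hk\gamma\lambda^k)\ell
            \geq (1 - 5h)\ell.
\]
The last step uses $k\gamma\lambda^k \leq k\gamma e^{-k\gamma/2} \leq 1$. Since
$\kappa(1 - 5h) = 1 - 8b$, we conclude that
$R_k^U(\alpha) \geq (1 - 8b)L_U(T')$.

\subsection{Upper bounds at the full cap}

For $\alpha \in [0,1]$, now let $Y_j$ be the sequence of Lemma~\ref{lem:scalar}
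with $h = b$ and rate $\alpha$. Its multiplier is
$\rho = 1 - bd(\alpha) = D + 3b^2\alpha^2$.

\paragraph{Standardized training.}

Let $\alpha$ minimize $F_S(\cdot;T)$, and put $W_j = G_j + wH_j$. By
\eqref{eq:moments} and \eqref{eq:weights},
\begin{align*}
  W_{j+1} & = \{1 - 2b\alpha + (b + w)b\alpha^2\}G_j + (wD + b^3\alpha^2)H_j
              + (b + w)b\alpha^2\nu \\
          & \leq \rho W_j + b\alpha^2\nu.
\end{align*}
Since $W_0 \leq v$, Lemma~\ref{lem:scalar}(ii) gives
$2R_M^S(\alpha) = W_M \leq Y_M \leq 2L_S(T)$.

\paragraph{Unscaled training.}

Let $\alpha_*$ minimize $F_U(\cdot;T)$, put $\delta = 2(\log M)/M \in (0,1)$,
and use the rate $\alpha = \max\{\alpha_*,\delta\}$. Write
$g = \nu\alpha/(8 - \alpha)$. We first check that
\begin{equation}
  g + Y_M \leq 2L_U(T) + 2\nu\delta. \label{eq:floor}
\end{equation}
If $\alpha = \alpha_*$, this follows from Lemma~\ref{lem:scalar}(ii). If
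$\alpha = \delta > \alpha_*$, use $g + Y_M \leq r\rho^M + g + p_U$. Here
$r\rho^M \leq rz_T(\alpha_*) \leq 2L_U(T)$ because $d$ increases on $[0,1]$,
while $g \leq \nu\delta/7$ and $p_U \leq 8\nu\delta/7$.

Next put $\lambda = (1 - u)^2$, where $u = \alpha/4$. Then
$g = \lambda g + u^2\nu$ and $\lambda^M \leq e^{-M\delta/2} = 1/M$. Since
$D \geq 1 - 2b\alpha \geq 1 - u$,
\begin{equation}
  \rho - \lambda \geq D - \lambda \geq u(1 - u) \geq 3u/4 \geq u^2.
  \label{eq:gap}
\end{equation}
The common equation, the bound $H_{j+1} \geq DH_j$, and \eqref{eq:gap} give the
contraction
\[
  G_{j+1} - g - bH_{j+1} \leq \lambda(G_j - g) - (D - u^2)bH_j
                         \leq \lambda(G_j - g - bH_j).
\]
Therefore
\begin{equation}
  G_j \leq g + bH_j + \lambda^js/4. \label{eq:common-upper}
\end{equation}
Insert this in the rare equation. Because $D + b^2\alpha^2 \leq \rho$, we get
$H_{j+1} \leq \rho H_j + b\alpha^2(\nu + g + \lambda^js/4)$. Summing the
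geometric series and using \eqref{eq:gap} and $\rho \leq e^{-b\alpha}$ yields
\[
  H_M - Y_M \leq \frac{sb\alpha^2}{4}\,\frac{\rho^M - \lambda^M}{\rho - \lambda}
            \leq \frac{4s}{3}\,b\alpha e^{-Mb\alpha}
            \leq \frac{4s}{3eM}
            \leq \frac sM.
\]
Finally, \eqref{eq:common-upper}, $b + w \leq 1$, and \eqref{eq:floor} give
\[
  2R_M^U(\alpha) = G_M + wH_M \leq g + H_M + \frac{s}{4M}
                 \leq 2L_U(T) + 2\nu\delta + \frac{2s}{M}.
\]
Dividing by two gives the remaining bound in Theorem~\ref{thm:bounds}.\qed

\end{document}
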